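# A substructuring solver with fourth-root dependence on the anisotropy ratio for planar interior penalty discontinuous Galerkin discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving interior penalty discontinuous Galerkin systems for planar diffusion with an arbitrary elementwise constant tensor. Let $N$ be the number of elements, $\kappa$ the largest anisotropy ratio on an element, and $\Lambda$ the global contrast. We fix the polynomial degree and use shape-regular meshes with a balanced nested decomposition into disks, such as structured meshes. A randomized substructuring method then reaches accuracy $\varepsilon$ in $N^{1+o(1)}\kappa^{1/4}\log(\Lambda/\varepsilon)$ exact arithmetic operations. The previous almost linear bound has the factor $\kappa^{1/2}$. With matrix multiplication of exponent $\omega$, the exponent $1/4$ becomes $(\omega-2)/(2\omega-2)$.

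For linear elements on uniform meshes we prove two matching lower bounds. First, the number of bits needed to describe a preconditioner of condition number $\tau$ for a subdomain Schur complement of order $m$ is $m\min\{m,\sqrt{\kappa/\tau}\}$ in the worst case. This holds up to logarithmic factors, once the minimum exceeds a multiple of $\log\kappa$. Second, a smaller exponent in the running time would yield a dense linear solver that is polynomially faster than both conjugate gradients and elimination.

## 1. Introduction

Discretized diffusion problems lead to sparse linear systems whose difficulty depends on the mesh and on two features of the coefficient. One is the contrast between different parts of the domain. The other is the anisotropy, that is, the ratio of the eigenvalues of the tensor at a single point. This paper concerns the cost of anisotropy in two dimensions, when both the size and the orientation of the tensor may change from each element to the next.

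Contrast alone is well understood. Boman, Hendrickson and Vavasis [4] showed that stiffness matrices with a scalar coefficient are spectrally equivalent to graph Laplacians, which can be solved in nearly linear time [14, 22]. A tensor with anisotropy ratio $\kappa$ is within a factor $\kappa$ of a scalar. This gives about $N\kappa^{1/2}$ operations on a mesh with $N$ elements. Nested dissection is insensitive to the coefficient but takes $O(N^{\omega/2})$ operations, where $\omega$ is the exponent of the matrix multiplication in use [18]. We know of no better published bound for general tensor fields. Multilevel methods for anisotropic problems rely on structure in the direction field [11, 26], and Schwarz smoothers with blocks of fixed size are not robust [15].

Spectral coarse spaces control the condition number for all coefficients [23, 27]. Fabien, Liu and Sarkis [7] recently constructed such a method for interior penalty discontinuous Galerkin (IPDG) schemes with anisotropic jumps. Their estimate does not bound the number of eigenvectors, and most of their experiments retain about a quarter of all interface modes. Their variant with few eigenvectors needs the dense local Schur complements. The cost of robustness has therefore moved into the setup. This raises the question of how much information about a subdomain a preconditioner must contain.

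Compression of Schur complements is a standard device in direct solvers [9, 25]. The rank bounds of [3] grow polynomially with the contrast. Contrast-free bounds were given in [2] for the continuous Green's function in a coefficient-dependent norm. For inclusions with a constant weak direction, Wang, Chung and Jiang [24] count about $\kappa^{1/2}$ low-energy modes. Ranks, eigenvector counts and iteration counts thus all suggest a cost of $\kappa^{1/2}$.

We show that this cost can be divided between setup and iteration, and we determine the best division. Put
$$\alpha=\frac{\omega-2}{2\omega-2}.$$
Then $\alpha=1/4$ for classical multiplication, and $\alpha<0.136$ for the algorithm of [1].

* **Solver (Theorem 4.1).** On meshes satisfying Assumption 2.1, the symmetric and nonsymmetric IPDG systems of fixed degree are solved in $N^{1+o(1)}\kappa^{\alpha}\log(\Lambda/\varepsilon)$ operations, with high probability. Up to the factors $N^{o(1)}$ and $\log\Lambda$, this improves both bounds above for $1<\kappa<N^{\omega-1}$.
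* **Storage (Theorem 5.1).** Condition number $\tau$ for a local Schur complement can be achieved with about $1+\sqrt{\kappa/\tau}$ numbers per interface unknown. For linear elements on a sufficiently large square, no format does better, up to logarithms.
* **Running time (Theorem 5.2).** An exponent below $\alpha$, even for linear elements on uniform meshes, would solve dense systems of order $n$ and condition number $n^{\omega-2}$ in $n^{\omega-c}$ operations for some $c>0$.

The upper bounds start from the total nonnegativity of planar resistor networks [5, 8]. Anisotropy destroys this property, and we recover a quantitative consequence of it by analytic continuation. Continuation in the conductivity is a classical tool for composites [10]. Nested dissection was combined with preconditioning for trusses in [16], and reductions from general to structured linear systems were developed in [17]. Our reduction has to be economical in $\kappa$ in order to match the upper bound.

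Section 2 introduces the scheme and an equivalent planar network. Section 3 describes the preconditioner, which is analyzed in Section 4. Section 5 constructs the worst-case coefficients, and Section 6 concludes.

## 2. Preliminaries and notations

Let $\Omega\subset\mathbb R^2$ be a simply connected polygon, and consider
$$-\nabla\cdot(K\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
The mesh is a conforming shape-regular triangulation with $N\ge2$ elements. On each element $E$ the coefficient is a constant symmetric positive definite matrix $K^E$. We say that $K$ has *anisotropy* at most $\kappa$ and *contrast* at most $\Lambda\ge\kappa$ if
$$\max_E\frac{\lambda_{\max}(K^E)}{\lambda_{\min}(K^E)}\le\kappa,\qquad \frac{\max_E\lambda_{\max}(K^E)}{\min_E\lambda_{\min}(K^E)}\le\Lambda .$$
For the upper bounds we scale $K$ so that its eigenvalues lie in $[1,\Lambda]$.

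We count exact real operations, including comparisons and Gaussian samples. We fix $2<\omega\le3$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. Inverses and column bases can then be computed at the same cost [13].

The Euclidean and spectral norms are written $\|\cdot\|$, and $s_p(X)$ is the $p$th largest singular value of $X$ (zero if there is none). Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, are independent of $N$ and $K$.

### 2.1. The DG scheme

We use the scheme of [7]. Fix $k\ge1$, and let $V_h$ be the space of discontinuous piecewise polynomials of degree $k$. On an edge $e=E^-\cap E^+$ with unit normal $\mathbf n$ pointing out of $E^-$, put $\nu^\pm=\mathbf n^TK^{E^\pm}\mathbf n$ and
$$[v]=v^--v^+,\qquad \{v\}=\frac{\nu^+v^-+\nu^-v^+}{\nu^++\nu^-},\qquad 
\sigma_e=\sigma k(k+1)\frac{2\nu^+\nu^-}{\nu^++\nu^-}\,\frac{|e|}{\min|E^\pm|}.$$
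On a boundary edge, $[v]=\{v\}=v$ and $\sigma_e=\sigma k(k+1)\nu|e|/|E|$. Define
$$a(v,w)=\sum_E\int_EK\nabla v\cdot\nabla w+\sum_e\int_e\Big(-\{K\nabla v\cdot\mathbf n\}[w]+\vartheta\{K\nabla w\cdot\mathbf n\}[v]+\sigma_e[v][w]\Big),$$
$$\|v\|_{DG}^2=\sum_E\int_EK\nabla v\cdot\nabla v+\sum_e\int_e\sigma_e[v]^2 .$$
The values $\vartheta=-1,0,1$ give the symmetric (SIPG), incomplete (IIPG) and nonsymmetric (NIPG) methods. We write the linear system as $Au_h=\mathbf f$ and allow any right-hand side.

The weights satisfy
$$|\{K\nabla v\cdot\mathbf n\}|\le\Big(\frac{\nu^+\nu^-}{\nu^++\nu^-}\Big)^{1/2}\sum_\pm\|(K^{E^\pm})^{1/2}\nabla v^\pm\| .$$
With the inverse trace inequality this gives, as in [6],
$$a(v,v)\ge c\|v\|_{DG}^2,\qquad |a(v,w)|\le C\|v\|_{DG}\|w\|_{DG}. \tag{2.1}$$
Here $\sigma>0$ is arbitrary for NIPG. For the other two methods it must exceed a threshold independent of $K$. We fix such a $\sigma$.

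### 2.2. Domain decomposition

**Assumption 2.1.** We are given a binary tree of subdomains $\Omega_i$ of depth $O(\log N)$, whose root is $\overline\Omega$ and whose leaves are the elements. Each $\Omega_i$ is a closed topological disk. Each non-leaf is the union of its two children, which meet along a single arc. The numbers $m_i$ of mesh edges on $\partial\Omega_i$ satisfy $\sum_im_i^2=O(N\log N)$.

Repeated bisection gives such a tree for a structured mesh of a square. The assumption also holds for uniform refinements of a fixed triangulation of $\Omega$. There one joins the four children of each triangle one at a time, starting with the middle one, and joins the coarse triangles in a shelling order.

### 2.3. An equivalent planar network

**Definition 2.2.** A *$\kappa$-network* is a graph drawn without crossings in a closed disk, together with a set of *terminal* nodes on the boundary and a quadratic form $x^TBx$. The form is a sum of terms of three kinds:

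* $wx_i^2$ with $w\ge0$;
* $w(x_i-x_j)^2$ with $w\ge0$, where $ij$ is an edge;
* a positive semidefinite form on the vertices of a triangle of the graph, whose kernel is the constants and whose two positive eigenvalues have ratio at most $\kappa$.

We require the block $B_{II}$ of non-terminal nodes to be positive definite. The *Schur complement* of the network is obtained by eliminating these nodes.

For a triangle term with smaller positive eigenvalue $\lambda$, form the $3\times3$ matrix $\lambda(I-\frac13\mathbf 1\mathbf 1^T)$. Let $L$ be the assembly of these matrices, so that $0\le L\le B$. For $z\ge0$ put $B_z=B+zL$. Then
$$B\le B_z\le(1+z)B,\qquad B_z\text{ is a }\tfrac{\kappa+z}{1+z}\text{-network}. \tag{2.2}$$

Represent $v\in V_h$ by its Bernstein coefficients $v_{E,\mathbf j}$, $|\mathbf j|=k$. Denote those on an edge $e$ of $E$ by $v_{E,e,0},\dots,v_{E,e,k}$, in an order fixed for $e$. Introduce unknowns $\mu_{e,j}$ on the interior edges, and set $\mu_{e,j}=0$ on boundary edges. With barycentric coordinates $\lambda_l$ and $x=(v,\mu)$, define
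$$x^TBx=\sum_E\Bigg(|E|\sum_{|\mathbf j|=k-1}\Big\|(K^E)^{1/2}\sum_{l=1}^3v_{E,\mathbf j+\mathbf e_l}\nabla\lambda_l\Big\|^2+\sum_{e\subset\partial E}\sigma_e|e|\sum_{j=0}^k(v_{E,e,j}-\mu_{e,j})^2\Bigg). \tag{2.3}$$

**Lemma 2.3.** The form (2.3) is a $C\kappa$-network, and $\min_\mu x^TBx\asymp\|v\|_{DG}^2$.

*Proof.* Draw the Bernstein control net in a slightly shrunken copy of each element. Place the $\mu$-nodes in order along the interior of each edge. The resulting graph has no crossings. By shape regularity, the positive eigenvalues of a triangle term lie between $c\lambda_{\min}(K^E)$ and $C\lambda_{\max}(K^E)$.

For a polynomial of fixed degree on a simplex, the mean square is equivalent to the sum of the squared Bernstein coefficients. The coefficients of $K^{1/2}\nabla v$ are $k$ times the vectors in (2.3), and those of $[v]$ are $v_{E^-,e,j}-v_{E^+,e,j}$. It remains to use $\min_\mu\big((a-\mu)^2+(b-\mu)^2\big)=(a-b)^2/2$. ∎

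Restricting the outer sum in (2.3) to $E\subset\Omega_i$ gives a network whose terminals are the $\mu$-nodes on $\partial\Omega_i$. Its Schur complement $S^{(i)}$ is our counterpart of the local Schur complement in [7].

All weights and positive triangle eigenvalues in (2.3) lie in $[c,C\Lambda]$. Any two nodes of a subdomain are joined by a path of length $O(N)$ in that subdomain. The Cauchy–Schwarz inequality along paths therefore gives a number
$$\beta=(N\Lambda)^{C}$$
with the following properties for $0\le z\le\kappa$. The spectrum of $B_z$ lies in $[\beta^{-1},\beta]$, and so do the positive eigenvalues of its subdomain Schur complements. The kernel of such a Schur complement is either trivial or the constants. We also take $\beta$ larger than the number of nodes and than the network ratio $C\kappa$.

## 3. Matrix formulation of the preconditioner

We compute an approximate nested dissection factorization of $B_z$ and use it to precondition $B$. The construction has a rank parameter $r$, a branching parameter $q$ and a tolerance $\delta$, which are chosen in Section 4.

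### 3.1. Merging two subdomains

Number the $\mu$-nodes on the arc between the children of $\Omega_i$ as $1,\dots,n_i$, in order. Each child has its own copy of these nodes. For $0\le t\le n_i$, identify the two copies of nodes $1,\dots,t$ and make them non-terminal.

The result is again a network in a disk, namely $\Omega_i$ cut open along the remaining part of the arc. For $t=0$ the cut stops just before the first endpoint of the arc. Let $S_t$ be the Schur complement of this network, formed with the terms of $B_z$. Then $S_0$ is the direct sum of the children's matrices, and $S_{n_i}$ is the matrix of the parent. Extension by zero gives $\|S_t\|\le\beta$.

For $t<b$, let $F$ consist of both copies of nodes $t+1,\dots,b$. Let $J$ duplicate a vector on these nodes, and put
$$P_{t,b}=J^T(S_t)_{FF}J .$$
This is a Schur complement of a principal submatrix of $B_z$, so its spectrum lies in $[\beta^{-1},\beta]$. For any set $U$ of terminals that remain at stage $b$,
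$$(S_b)_{UU}=(S_t)_{UU}-(S_t)_{UF}\,JP_{t,b}^{-1}J^T(S_t)_{FU}. \tag{3.1}$$
In particular, for $t<t'<b$, the matrix $P_{t',b}$ is the Schur complement of $P_{t,b}$ with pivot $P_{t,t'}$.

A block system $Px=f$ with pivot $P_{11}$ and Schur complement $\Sigma$ is solved by
$$y=P_{11}^{-1}f_1,\qquad x_2=\Sigma^{-1}(f_2-P_{21}y),\qquad x_1=y-P_{11}^{-1}P_{12}x_2 . \tag{3.2}$$

### 3.2. Compressed elimination

The following three procedures act on a dense symmetric approximation $G$ of a principal submatrix of some $S_t$. Each input comes with an a priori error bound $\eta\ge\delta$.

**Compress.** Let $G$ have order $n$. Halve its cyclically ordered index set repeatedly into arcs. Starting from the whole matrix, treat each block $X$ as follows.

1. If the arcs on the current level have at most $2r$ elements, store $X$ densely.
2. Otherwise, if $X$ is off-diagonal, draw a Gaussian matrix $Y$ with $r$ columns and project $X$ orthogonally onto the range of $XY$. If the Frobenius error is at most $8\sqrt n\,\eta$, store the projection in factored form. Make up to $C\log N$ attempts.
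3. If $X$ has not been stored, split it into four blocks.

Transposed blocks are treated together, so the output $H$ is symmetric.

**Advance$(t,b)$.** The input approximates $S_t$ on $F\cup U$.

1. Compute $H$ from $G$ by Compress.
2. Compute an operator $Z\approx P_{t,b}^{-1}$ from $G_{FF}$ by Invert$(t,b)$.
3. Evaluate (3.1) with $H$ in place of $S_t$ and with
$$Z'=2Z-Z(J^TH_{FF}J)Z$$
in place of $P_{t,b}^{-1}$. Do this by applying the operators to the columns of the identity, $r$ at a time.

The output is a dense approximation of $(S_b)_{UU}$. We also keep $H$ and $Z$.

**Invert$(t,b)$.** If $b-t\le r$, invert $J^TGJ$ densely. Otherwise let $d$ be minimal with $b-t\le rq^d$.

1. Choose $t=t_0<t_1<\dots<t_{q'}=b$ with $q'\le q$ and $t_j-t_{j-1}\le rq^{d-1}$.
2. Call Advance$(t_{j-1},t_j)$ for $j=1,\dots,q'$, where $U$ consists of the copies of nodes $t_j+1,\dots,b$. Each call receives the output of the previous one.
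3. Return the symmetric operator obtained by applying (3.2) repeatedly. The pivot inverses are the operators $Z$ of these calls, and the off-diagonal blocks are taken from their matrices $H$.

The Newton step $Z'$ stops the error of the inner recursion from entering the next Schur complement.

### 3.3. Preconditioner application

Compute the Schur complements of the leaves exactly. Then call Advance$(0,n_i)$ at every other tree node, from the bottom up, with $U$ the terminals of $\Omega_i$. Store the resulting $Z$ and $H$ as dense matrices.

To apply an approximate inverse $W$ of $B_z$, eliminate the $v$-nodes exactly and use (3.2) once for each level of the tree. On a level, the pivot is block diagonal with blocks $P_{0,n_i}$. The off-diagonal block is assembled from the matrices $J^T(S_0)_{FU}$. We replace these by the stored approximations. The operator $W$ is symmetric, and one application costs $O(\sum_im_i^2)=O(N\log N)$.

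Chebyshev iteration for $B$, preconditioned by $W$, gives an approximate inverse of $B$. Its $v$-block is used in a damped Richardson iteration for $A$. The same preconditioner serves SIPG, NIPG and IIPG.

## 4. Theoretical results

**Theorem 4.1.** Let Assumption 2.1 and (2.1) hold, and let $K$ have anisotropy at most $\kappa$ and contrast at most $\Lambda$. The parameters in Section 3 can be chosen so that, with probability at least $1-1/N$, the setup takes at most
$$N\,2^{C\sqrt{\log N}}\,\kappa^{\alpha}\log(2\Lambda)$$
operations. For every right-hand side and every $0<\varepsilon\le1/2$, a further
$$O\big(\kappa^{\alpha}N\log N\,\log(1/\varepsilon)\big)$$
operations produce $\tilde u$ with $\|u_h-\tilde u\|_{DG}\le\varepsilon\|u_h\|_{DG}$. The error bound holds for every outcome of the random choices.

The proof uses four lemmas. The first concerns totally nonnegative matrices, which are matrices with no negative minor. The comparisons of minors at the start of its proof are classical [19, 21].

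**Lemma 4.2.** There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. If $X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}$ is totally nonnegative, has $p\times p$ blocks, and has entries at most $1$, then
$$\det X_{12}\det X_{21}\le C_0e^{-c_0p^2}.$$

*Proof.* By Whitney's density theorem [19] we may assume that all minors are positive. Let $\Delta(i,j,l)$ be the contiguous minor of order $l$ with upper left entry $(i,j)$, and put $\Delta(i,j,0)=1$. The Desnanot–Jacobi identity reads
$$\Delta(i,j,l)\Delta(i+1,j+1,l)=\Delta(i+1,j,l)\Delta(i,j+1,l)+\Delta(i,j,l+1)\Delta(i+1,j+1,l-1). \tag{4.1}$$

Dropping the first term on the right and iterating in $l$ gives
$$\frac{\Delta(i,j,l+1)}{\Delta(i,j,l)}\le\Delta(i+l,j+l,1)\le1,\qquad \frac{\Delta(i,j,l+1)}{\Delta(i+1,j+1,l)}\le\Delta(i,j,1)\le1 .$$
Thus $\Delta\le1$, and shrinking a contiguous minor along its diagonal does not decrease it. Dropping the second term instead and telescoping gives
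$$\Delta(i,j,l)\Delta(i',j',l)\ge\Delta(i,j',l)\Delta(i',j,l)\qquad(i\le i',\ j\le j').$$
Write $\det X_{12}\det X_{21}=e^{-T}$. Taking $i'=p+j$ and $j'=p+i$, we find that every contiguous minor of $X_{11}$ satisfies
$$\Delta(i,j,l)\ge\Delta(i,p+i,l)\,\Delta(p+j,j,l)\ge e^{-T}.$$
Hence $g=-\log\Delta$ lies in $[0,T]$ on these minors.

Apply $(a+b)^2\ge4ab$ to (4.1). For $x=(i,j,l)$ this gives
$$g(x+\mathbf e_1)+g(x+\mathbf e_2)+g(x+\mathbf e_3)+g(x+\mathbf e_1+\mathbf e_2-\mathbf e_3)-2g(x)-2g(x+\mathbf e_1+\mathbf e_2)\ge\log4 .$$
The difference operator on the left annihilates affine functions.

Fix a smooth $\psi\ge0$ with integral one and compact support in $(0,1/3)^3$. Multiply the inequality by $\psi(x/p)$ and sum over $x$. Only minors of $X_{11}$ occur. After summation by parts, each of the $O(p^3)$ values of $g$ has a coefficient of size $O(p^{-2})$, by Taylor's theorem. The left side is therefore at most $CpT$. The right side is at least $p^3$ for large $p$. So $T\ge c_0p^2$ for large $p$, and $C_0$ covers the remaining values. ∎

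The next lemma is where the anisotropy enters.

**Lemma 4.3.** Let $S$ be the Schur complement of a $\kappa$-network with $m$ terminals. Let $I_1,I_2,I_3,I_4$ be sets of terminals in four disjoint boundary arcs, in cyclic order. Then, with absolute constants,
$$s_p(S_{I_1I_3})\,s_p(S_{I_2I_4})\le Cm^2\kappa^3e^{-cp/\sqrt\kappa}\,\|S\|^2\qquad(p\ge1).$$

*Proof.* We may assume $\|S\|=1$. Let $R=4\sqrt\kappa$, and let $\mathcal D\subset\mathbb C$ be the closed disk with diameter $[1/R,R]$. For $\zeta\in\mathcal D$ put
$$B(\zeta)=\zeta^{-1}(B-L)+\zeta L .$$

*Step 1: a bound on $\mathcal D$.* The disk is invariant under $\zeta\mapsto1/\zeta$, and $0\le L\le B$. With $\|u\|_B^2=u^*Bu$, we obtain
$$\operatorname{Re}u^*B(\zeta)u\ge R^{-1}\|u\|_B^2,\qquad |v^*B(\zeta)u|\le R\|u\|_B\|v\|_B .$$
So the Schur complement $S(\zeta)$ is analytic near $\mathcal D$, and $S(1)=S$.

Let $x,y$ be real unit vectors on the terminals. Their $B$-harmonic extensions $\hat x,\hat y$ have seminorm at most one. Let $u$ be the $B(\zeta)$-harmonic extension of $x$. Then $u^*B(\zeta)u=\hat x^TB(\zeta)u$, which gives $\|u\|_B\le R^2$. Consequently
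$$|y^TS(\zeta)x|=|\hat y^TB(\zeta)u|\le R^3 .$$
Choose subsets $J_l\subset I_l$ with $p$ elements each, and set
$$\Phi(\zeta)=\det S(\zeta)_{J_1J_3}\det S(\zeta)_{J_2J_4}.$$
Hadamard's inequality gives $|\Phi|\le p^pR^{6p}$ on $\mathcal D$.

*Step 2: a better bound on $[R/2,R]$.* On this interval $\zeta B(\zeta)=B+(\zeta^2-1)L$ with $\zeta^2-1\ge3\kappa$. A triangle term with smaller positive eigenvalue $\lambda$ has entries at most $\kappa\lambda$. Hence all off-diagonal entries of $B(\zeta)$ are nonpositive.

For disjoint lists $P,Q$ of equally many terminals, the Leibniz expansion gives the path formula of [5, Lemma 4.1] (see also [8]):
$$\det\big(-S(\zeta)_{PQ}\big)=\sum_\pi\operatorname{sgn}(\pi)\prod_{ij\in\pi}\big(-B(\zeta)_{ij}\big)\,\frac{\det B(\zeta)_{I_\pi I_\pi}}{\det B(\zeta)_{II}} .$$
Here $\pi$ runs over the systems of disjoint paths from $P$ to $Q$ through non-terminal nodes. The set $I_\pi$ consists of the unused non-terminal nodes, and $\operatorname{sgn}(\pi)$ is the sign of the induced permutation. The identity is algebraic and does not require zero row sums.

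The principal minors in this formula are positive. If $P$ and $Q$ lie in disjoint arcs and are listed in opposite directions, planarity allows only the identity permutation. Therefore $-S(\zeta)$ is totally nonnegative on the rows $J_1\cup J_2$, in cyclic order, and the columns $J_4\cup J_3$, in reverse order. Its off-diagonal blocks are the two that occur in $\Phi$. Lemma 4.2 yields $|\Phi|\le C_0R^{6p}e^{-c_0p^2}$ on $[R/2,R]$.

*Step 3: continuation to $\zeta=1$.* The map $\zeta\mapsto\frac{R+1}{R-1}\cdot\frac{\zeta-1}{\zeta+1}$ takes $\mathcal D$ to the unit disk and $1$ to $0$. It takes $[R/2,R]$ to $[a,1]$, where
$$\frac{1-a}{1+a}=\frac R{R^2-2}\ge\frac1R .$$
In the disk slit along $[a,1]$, the slit has harmonic measure
$$\theta=\frac2\pi\arcsin\frac{1-a}{1+a}\ge\frac2{\pi R}$$
at the origin. The two-constants theorem [20] now gives
$$|\Phi(1)|\le C_0\,p^pR^{6p}e^{-c_0\theta p^2}.$$

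Finally, $s_p(X)^p$ is at most the Frobenius norm of the $p$th compound matrix of $X$. For our two blocks, this norm is at most $\binom mp\le(em/p)^p$ times the largest absolute minor of order $p$. Multiply the two bounds and take $p$th roots. ∎

Let $\kappa_z$ be the network ratio of $B_z$. From now on we take
$$r=2p,\qquad p=\big\lceil C\sqrt{\kappa_z}\,\log(\beta/\delta)\big\rceil\ge2, \tag{4.2}$$
with $C$ large enough that the bound of Lemma 4.3 is at most $\delta^2$ for every $S_t$.

**Lemma 4.4.** Let $S$ be a principal submatrix of order $n\ge r$ of some $S_t$, and let $\|G-S\|\le\eta$ with $\eta\ge\delta$. Compress always returns $H$ with $\|H-S\|\le Cn^2\eta$. Outside an event of probability $N^{-C}$, where the exponent may be any fixed constant, the following hold.

1. The procedure takes $O\big((n/r)^2r^\omega\log N\big)$ operations.
2. The matrix $H$ is stored in $O(nr\log N)$ numbers.
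3. Applying $H$ to $r$ vectors takes $O\big((n/r)r^\omega\log N\big)$ operations.

*Proof.* The error bound follows from the acceptance test.

Call a pair of distinct arcs $I,I'$ on level $j$ *heavy* if $s_p(S_{II'})>\delta$. By Lemma 4.3, two heavy pairs cannot interlace. The heavy pairs therefore form an outerplanar graph on $2^j$ vertices, and there are fewer than $2^{j+1}$ of them.

If a pair is not heavy, its block $X$ of $G$ satisfies $s_p(X)\le2\eta$. A Gaussian sketch with $2p$ columns has expected Frobenius error at most
$$\Big(1+\frac p{p-1}\Big)^{1/2}\Big(\sum_{l>p}s_l(X)^2\Big)^{1/2}\le4\sqrt n\,\eta$$
by [12, Theorem 10.5]. So each attempt succeeds with probability at least $1/2$.

Outside the exceptional event, only heavy and diagonal blocks are split. Level $j$ then contains $O(2^j)$ blocks of size $b\asymp n2^{-j}$. For one block, an attempt costs $O((b/r)^2r^\omega)$, the storage is $O(br)$, and a product with $r$ vectors costs $O((b/r)r^\omega)$. Summing over the levels proves the lemma. ∎

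**Lemma 4.5.** For $0\le z\le\kappa$, the parameters $q$ and $\delta$ can be chosen so that $\frac12B_z^{-1}\le W\le\frac32B_z^{-1}$. With probability at least $1-1/N$, the construction of $W$ takes at most
$$N\,2^{C\sqrt{\log N}}\,\kappa_z^{(\omega-2)/2}\log(2\Lambda)$$
operations.

*Proof.* Take $q=\lceil2^{\sqrt{\log_2N}}\rceil$. The depth $d$ of Invert is then at most some $d_*=O(\sqrt{\log N})$, where $d=0$ denotes dense inversion. Let $h_*$ be the depth of the subdomain tree.

*Accuracy.* Formulas (3.1) and (3.2) involve a bounded number of matrices of norm $O(\beta)$. Hence there is $\gamma=\beta^C\ge10\beta^2$ with the following property. If the data have errors at most $\eta\in[\delta,1/\gamma]$, then either formula, a dense inversion, or Compress produces an error at most $\gamma\eta$. Set
$$\Gamma=\gamma^{4h_*+7qd_*+4},\qquad \delta=\Gamma^{-2},$$
and assign the error bound $\delta$ to the leaves.

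We claim that, for input error $\eta$ and depth at most $d$,
$$\text{Invert has error at most }\gamma^{4qd+1}\eta,\qquad\text{Advance has error at most }\gamma^3\eta, \tag{4.3}$$
provided that all error bounds met during the call are at most $\Gamma\delta$.

The first bound implies the second at the same depth. Indeed, with $P=P_{t,b}$ and $\tilde P=J^TH_{FF}J$,
$$Z'-P^{-1}=-(Z-P^{-1})P(Z-P^{-1})-Z(\tilde P-P)Z .$$
Since $\|Z-P^{-1}\|^2\le(\Gamma\delta)^2=\delta\le\eta$, the norm of this matrix is at most $\beta\eta+8\beta^2\gamma\eta\le\gamma^2\eta$. Formula (3.1) contributes one more factor $\gamma$.

The first bound holds for $d=0$. For $d\ge1$, induction shows that the $j$th call of Advance inside Invert receives error at most $\gamma^{3(j-1)}\eta$. All the matrices $H$ and $Z$ of these calls therefore have errors at most $\gamma^{4q(d-1)+1+3(q-1)}\eta$. The at most $q-1$ uses of (3.2) multiply this by $\gamma^{q-1}$, which proves (4.3).

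It remains to check the proviso. The subdomain tree contributes a factor at most $\gamma^{3h_*}$ to the error bounds. Descending through the nested calls contributes at most $\gamma^{3qd_*}$, and returning from a call at most $\gamma^{4qd_*+3}$. Assembling $W$ contributes at most $\gamma^{h_*+1}$. All bounds are thus at most $\Gamma\delta$. In particular $\|W-B_z^{-1}\|\le1/\Gamma\le1/(2\beta)$, which gives the spectral inequalities.

*Cost.* Only polynomially many blocks are tested. So, with probability at least $1-1/N$, the cost bounds of Lemma 4.4 hold in all calls.

Measure cost in units of $r^\omega\log N$. Let $a_d$ be the cost of applying an operator of depth $d$ to $r$ vectors, and let $b_d$ be the cost of building it. Then $a_0,b_0=O(1)$. Each pivot is applied twice in (3.2), and each call of Advance handles $O(q^d)$ batches of columns. Therefore
$$a_d\le2q\,a_{d-1}+Cq^{d+1},\qquad b_d\le q\big(b_{d-1}+Cq^{2d}+Cq^da_{d-1}\big).$$
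It follows that $a_d=O(2^dq^{d+1})$ and $b_d=O(2^dq^{2d+1})$.

Consider a merge in which $S_0$ has order $m$. If $m>r$, then $rq^d\le qm$, and the merge costs
$$O\big(2^{d_*}q^3\,m^2r^{\omega-2}\log N\big)$$
operations, including the dense copies of $Z$ and $H$. If $m\le r$, everything is dense and the cost is $O(m^\omega)=O(m^2r^{\omega-2})$. Now sum over the tree using Assumption 2.1, and insert (4.2) with $\log(\beta/\delta)\le2^{C\sqrt{\log N}}\log(2\Lambda)$. ∎

*Proof of Theorem 4.1.* Choose $z=\kappa^{2\alpha}$. By Lemma 2.3 and (2.2),
$$\kappa_z=O(\kappa^{1-2\alpha})=O(\kappa^{1/(\omega-1)}).$$
Thus $\kappa_z^{(\omega-2)/2}=O(\kappa^\alpha)$, and Lemma 4.5 gives the setup bound.

The spectrum of $WB$ lies in $[\frac1{2(1+z)},\frac32]$. Hence $O(\sqrt{1+z})=O(\kappa^\alpha)$ Chebyshev steps define a symmetric operator between $\frac12B^{-1}$ and $\frac32B^{-1}$. Call its $v$-block $\mathcal M^{-1}$. Lemma 2.3 gives $v^T\mathcal Mv\asymp\|v\|_{DG}^2$. By (2.1),
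$$\|v-\theta\mathcal M^{-1}Av\|_{\mathcal M}^2\le(1-c\theta+C\theta^2)\|v\|_{\mathcal M}^2 .$$
For a small fixed $\theta>0$, Richardson iteration from zero therefore needs $O(\log(1/\varepsilon))$ steps. Each step costs $O(\kappa^\alpha N\log N)$. ∎

## 5. Worst-case coefficients

We now show that the balance used in Theorem 4.1 is the right one. A *uniform mesh* is a grid of squares, each divided by a diagonal. The DG forms are invariant under dilation, so we take the squares to have side one.

Let $\mathcal B_i(\kappa,\Lambda,\tau)$ be the least value of $\log_2|\mathcal P|$ over all finite sets $\mathcal P$ of matrices with the following property. For every $K$ of anisotropy at most $\kappa$ and contrast at most $\Lambda$, there are $P\in\mathcal P$ and $t>0$ with
$$tP\le S^{(i)}\le\tau\,tP .$$
This is the number of bits needed to specify a local preconditioner of condition number $\tau$. Neither its format nor the cost of constructing it is restricted.

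**Theorem 5.1.** Let $\kappa,\tau\ge2$. Every subdomain of the tree satisfies
$$\mathcal B_i(\kappa,\Lambda,\tau)\le C\,m_i\min\Big\{m_i,\,1+\sqrt{\kappa/\tau}\Big\}\log^3(N\Lambda).$$
Conversely, let $k=1$ and let $\Omega_i$ be a square in the interior of a uniform mesh. If $\min\{m_i,\sqrt{\kappa/\tau}\}\ge C\log\kappa$, then
$$\mathcal B_i(\kappa,\kappa^2,\tau)\ge c\,\frac{m_i\min\{m_i,\sqrt{\kappa/\tau}\}}{\log^2\kappa}.$$

In particular, for $m_i\ge\kappa^{1/4}$, the minimum over $\tau$ of $\mathcal B_i/m_i+\sqrt\tau$ is $\kappa^{1/4}$ up to logarithmic factors. This quantity is the storage per interface unknown plus the usual bound on the iteration count.

**Theorem 5.2.** Let $\alpha'\ge0$. Suppose that an algorithm solves SIPG systems with $k=1$ on uniform meshes of a square, to relative error $1/2$ in the DG norm, in $N^{1+o(1)}\kappa^{\alpha'}$ operations. Suppose that it does so for all right-hand sides and all coefficients of anisotropy at most $\kappa\le N^2$ and contrast at most $\kappa^2$.

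Then every dense system of order $n$ with singular values in $[1/T,1]$, where $1\le T\le n$, can be solved to relative error $\varepsilon\le1/2$ in
$$n^{2+o(1)}(nT)^{2\alpha'}\log(1/\varepsilon)$$
operations.

For $T=n^{\omega-2}$, the standard bounds for elimination and for conjugate gradients on the normal equations are both $n^\omega$. The exponent in Theorem 5.2 is $2+2\alpha'(\omega-1)$, which is below $\omega$ exactly when $\alpha'<\alpha$.

Both lower bounds come from one construction. In it, $k=1$, $\kappa\ge2$ and $\ell=\lceil\log_2\kappa\rceil$. The *energy* of $u$ on a set of elements is the part of $\|u\|_{DG}^2$ that belongs to these elements and to the edges between them.

### 5.1. A crossing

A *tile* consists of $(2\ell+1)^2$ squares. Its *cross* is the union of its middle row and its middle column. Given $a\in[-1,1/2]$, assign to the four arms the levels
$$\theta_{\rm W}=0,\qquad\theta_{\rm E}=a,\qquad\theta_{\rm N}=\theta_{\rm S}=1 .$$
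Define a continuous piecewise linear function $\varphi$ on the cross as follows. At the corners of the central square it takes the values $2,3,4,5$. In an arm of level $\theta$, the two vertices at distance $j=1,\dots,\ell$ from the central square receive the values $\theta+2^{-j}$ and $\theta-2^{-j}$.

On an element of the cross, let $K$ have eigenvalue $1$ along the level lines of $\varphi$ and eigenvalue $1/\kappa$ along $\nabla\varphi$. On the rest of the tile let $K=I/\kappa$. Elements with $K=I/\kappa$ are called *weak*.

On each element of the cross, the three differences between vertex values of $\varphi$ have comparable sizes. Hence $\mathbf n^TK\mathbf n\asymp1$ on all its edges. It follows that $\sigma_e\asymp1$ between two such elements, while $\sigma_e=O(1/\kappa)$ on every edge of a weak element.

**Lemma 5.3.** For $u\in V_h$, let $u_{\rm W},u_{\rm E},u_{\rm N},u_{\rm S}$ be its values at the midpoints of the four end edges of the cross. If $u$ has energy $\mathcal E$ on the cross, then
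$$|u_{\rm N}-u_{\rm S}|^2+|u_{\rm E}-(1-a)u_{\rm W}-a\,u_{\rm N}|^2\le C\ell\,\mathcal E .$$
Conversely, let $u=y+(x-y)\varphi$ on the cross and $u=0$ on the weak elements. Then
$$u_{\rm W}=y,\qquad u_{\rm N}=u_{\rm S}=x,\qquad u_{\rm E}=(1-a)y+ax .$$
The energy of $u$ on the tile is at most $C\ell(x^2+y^2)/\kappa$. On each end edge, $u$ differs from its midpoint value by at most $|x-y|/\kappa$.

*Proof.* On each element of the cross write $u=g_E\circ\varphi+\rho_E$. Here $g_E$ is an affine function of one variable, and $\rho_E$ vanishes at a vertex and has gradient parallel to the level lines of $\varphi$. Then $\max_E\rho_E^2$ is bounded by a constant times the energy on $E$.

Let $E$ and $E'$ share an edge with endpoints $v,v'$, and let $\epsilon^2$ be the energy on $E\cup E'$. Then $|g_E-g_{E'}|\le C\epsilon$ at $\varphi(v)$ and at $\varphi(v')$. Since $g_E-g_{E'}$ is affine, such a bound holds at every $\theta$ with
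$$|\theta-\varphi(v)|\le C|\varphi(v)-\varphi(v')| .$$
For an edge inside an arm or at its base, this covers the level of that arm. For the central diagonal it covers all four levels.

Fix a central element $E_0$ and sum along an arm. At the midpoint of the end edge, $\varphi$ equals the level $\theta$ of the arm. So the value of $u$ there is $g_{E_0}(\theta)+O(\sqrt{\ell\mathcal E})$. The first claim follows because $g_{E_0}$ is affine.

In the converse, $u$ is continuous on the cross and its gradient lies in the weak direction. Only $O(\ell)$ terms contribute to the energy, each of size $O((x^2+y^2)/\kappa)$. The last claim follows from $2^{-\ell}\le1/\kappa$. ∎

### 5.2. Encoding a dense matrix

Let $M\in\mathbb R^{n\times n}$ with $\|M\|\le1/2$ and $n\le\kappa$. Arrange tiles in $n$ rows, numbered from the top, and $2n$ columns. In row $i$, the tiles in columns $2j-1$ and $2j$ have the parameters
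$$a=\frac{M_{ij}}{1+M_{ij}}\qquad\text{and}\qquad a=-M_{ij}.$$
Suppose these two columns carry the values $x$ and $x'$. The relations of Lemma 5.3 then turn a horizontal input $y$ into the output
$$(1+M_{ij})\frac{y+M_{ij}x}{1+M_{ij}}-M_{ij}x'=y+M_{ij}(x-x'). \tag{5.1}$$

Add one row of weak squares below the array. Then enclose the left, bottom and right sides in a frame of width one with $K=\kappa I$. Call the resulting rectangle $D$. Its sides have length $O(n\ell)$, and the coefficient has anisotropy at most $\kappa$ and contrast at most $\kappa^2$.

The $2n$ northern end edges of the top row are the *ports*. Let $(\Xi u)_j$ be the midpoint value of $u$ on port $2j-1$ minus that on port $2j$. For $\xi\in\mathbb R^n$, let $\mu_\xi$ be the function on $\partial D$ that equals $\xi_j$ on port $2j-1$ and vanishes elsewhere. Write $\mathcal E(u)$ for the energy on $D$.

**Lemma 5.4.** Every $u$ satisfies
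$$\|M\Xi u\|^2\le Cn\ell\,\mathcal E(u). \tag{5.2}$$
For every $\xi$ there is $u$ with $\Xi u=\xi$ and
$$\mathcal E(u)+\int_{\partial D}(u-\mu_\xi)^2\le C\Big(\frac{\|M\xi\|^2}n+\frac{n\ell}\kappa\|\xi\|^2\Big). \tag{5.3}$$

*Proof.* Consider the defects in the relations of Lemma 5.3, together with the midpoint jumps where an arm meets another arm or the frame. Their squares sum to at most $C\ell\mathcal E(u)$.

Define $\xi^{(i)}$ like $\Xi u$, using the northern values in row $i$. Then $\xi^{(1)}=\Xi u$, and the differences $d^{(i)}=\xi^{(i+1)}-\xi^{(i)}$ satisfy $\sum_i\|d^{(i)}\|^2\le C\ell\mathcal E(u)$.

Summing (5.1) along row $i$ expresses $\rho_i=(M\xi^{(i)})_i$ as a difference of two frame values plus $O(n)$ defects of that row, with bounded coefficients. The squared oscillation of $u$ on the frame is at most $Cn\ell\mathcal E(u)/\kappa$. Since $n\le\kappa$, we obtain $\|\rho\|^2\le Cn\ell\mathcal E(u)$. Moreover $(M\Xi u)_i=\rho_i-\sum_{t<i}(Md^{(t)})_i$, so
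$$\|M\Xi u\|\le\|\rho\|+\sum_t\|Md^{(t)}\|\le C\sqrt{n\ell\,\mathcal E(u)} .$$
This proves (5.2).

For (5.3), set $u=0$ on the frame and on all weak elements. Let column $2j-1$ carry $\xi_j$ and column $2j$ carry $0$. Define
$$y_{ij}=\sum_{l\le j}M_{il}\xi_l-\frac jn(M\xi)_i,\qquad 0\le j\le n .$$
Then $y_{i0}=y_{in}=0$, and $\sum_iy_{ij}^2\le\|\xi\|^2$ for each $j$.

On the $j$th pair of tiles in row $i$, use the functions of Lemma 5.3. The first tile has horizontal input $y_{i,j-1}$, and the second takes the output of the first. By (5.1), the output of the pair exceeds $y_{ij}$ by $(M\xi)_i/n$. These $n^2$ jumps contribute $O(\|M\xi\|^2/n)$. By Lemma 5.3, everything else on the left of (5.3) is bounded by
$$\frac{C\ell}\kappa\sum_{i,j}\big(y_{i,j-1}^2+\xi_j^2\big)\le\frac{Cn\ell}\kappa\|\xi\|^2 .$$
This proves (5.3). ∎

### 5.3. Proofs of the optimality results

*Proof of Theorem 5.1.* For the upper bound we may assume $\tau\le2\kappa$. Take $1+z=\tau/2$, and let $S$ be the subdomain Schur complement for $B_z$. By (2.2),
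$$S^{(i)}\le S\le\tfrac\tau2S^{(i)},\qquad \kappa_z=O(1+\kappa/\tau).$$
Apply Lemma 4.4 with $G=S$ and $\eta=\delta=\beta^{-C}$, or store $S$ densely if that is cheaper. Choose one factor of each low-rank block to have orthonormal columns, and round all numbers to $O(\log\beta)$ bits. This specifies, within the stated number of bits, a symmetric $H$ with $\|H-S\|\le1/(4\beta)$.

If $S$ annihilates the constants, project them out of $H$ on both sides. The resulting matrix $P$ satisfies $\frac34S\le P\le\frac54S$, which proves the upper bound.

For the lower bound, choose an even integer
$$n=2\Big\lfloor c_1\min\{m_i,\sqrt{\kappa/\tau}\}/\ell\Big\rfloor\ge2$$
with a small constant $c_1$. By a volume comparison, the spectral-norm unit ball of matrices of order $n/2$ contains a $\frac12$-separated set $\mathcal X$ with at least $2^{n^2/4}$ elements. For $X\in\mathcal X$ put
$$M_X=\frac14\begin{pmatrix}X&-I\\0&0\end{pmatrix}.$$
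Place $g\ge cm_i/(n\ell)$ copies of $D$ in $\Omega_i$, with their ports on its top side. Let each copy encode a matrix $M_X$ of its own. Make the remaining elements of $\Omega_i$ weak, and put $K=I$ outside. Then $\sigma_e\asymp1$ on the ports and $\sigma_e=O(1)$ on $\partial\Omega_i$. We obtain at least $2^{gn^2/4}$ coefficient fields.

Suppose that two of them, with Schur complements $S$ and $S'$, share a preconditioner. After exchanging their names if necessary, $S'\le\tau S$. In some copy of $D$ they encode $X\ne X'$. Choose a unit vector $y$ with $\|(X-X')y\|\ge1/2$, and set $\xi=(y,Xy)$. Then
$$M_X\xi=0,\qquad\|M_{X'}\xi\|\ge\tfrac18,\qquad\|\xi\|^2\le2 .$$

Let the terminal vector $\mu$ equal $\mu_\xi$ on the ports of this copy and vanish elsewhere. By the proof of Lemma 2.3, $\mu^TS\mu$ is equivalent to the minimum over $u$ of the energy on $\Omega_i$ plus $\sum_{e\subset\partial\Omega_i}\int_e\sigma_e(u-\mu)^2$. The same holds for $S'$. The boundary sum controls $\|\Xi u-\xi\|^2$. Thus (5.3) and (5.2) give
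$$\mu^TS\mu\le\frac{Cn\ell}\kappa,\qquad \mu^TS'\mu\ge\frac c{n\ell}.$$
Hence $\tau\ge c\kappa/(n\ell)^2$, which is false when $c_1$ is small. All the fields therefore need different preconditioners, and $\mathcal B_i\ge gn^2/4\ge cm_in/\ell$. ∎

*Proof of Theorem 5.2.* Scale the dense matrix $M$ so that its singular values lie in $[1/(2T),1/2]$, and put $\kappa=n^2T^2$. Place $D$ in the interior of a square mesh with $n^2\le N=O(n^2\ell^2)$, and make all other elements weak. Then $\kappa\le N^2$, and the system is assembled in $n^{2+o(1)}$ operations.

Let $Q=(\Xi A^{-1}\Xi^T)^{-1}$, so that $\xi^TQ\xi=\min\{a(u,u):\Xi u=\xi\}$. Extend the function in (5.3) by zero. The penalty on $\partial D$ is $O(1/\kappa)$, so (2.1) and Lemma 5.4 give
$$\frac c\ell\,M^TM\le nQ\le C\Big(M^TM+\frac\ell{T^2}I\Big)\le C\ell\,M^TM .$$
Richardson iteration for the normal equations, preconditioned by $Q$ and suitably damped, thus contracts by the factor $1-c/\ell^2$ in the $Q$-norm.

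To apply $Q^{-1}$ to a vector $y$, solve $Au=\Xi^Ty$ and return $\Xi u$. For all $v$ we have $\|\Xi v\|_Q\le\|v\|_A$, with equality for $v=u$. A relative energy error in $u$ therefore gives at most the same relative error in $Q^{-1}y$. Iterative refinement with $O(\log(2\ell))$ calls of the assumed algorithm reduces this error to a small multiple of $\ell^{-2}$, and the contraction persists.

In total we need $\ell^{O(1)}\log(1/\varepsilon)$ calls and as many products with $M$ and $M^T$. This count includes the conversion from the $Q$-norm to the Euclidean norm. Since $\ell=O(\log n)$, each call costs $n^{2+o(1)}(nT)^{2\alpha'}$ operations. ∎

## 6. Conclusions

On planar meshes satisfying Assumption 2.1, IPDG systems of fixed degree with arbitrary elementwise constant tensors can be solved in almost linear time multiplied by $\kappa^{1/4}$, using classical matrix multiplication. The contrast enters only through a logarithm. For linear elements on uniform meshes, the underlying trade-off between storage and condition number is sharp up to logarithmic factors. The exponent $\alpha$ in the running time cannot be lowered without a faster algorithm for dense systems.

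The storage bound is unconditional, while the lower bound on running time is a reduction. The analysis assumes exact arithmetic, and we have not implemented the method or optimized its constants. Lemma 4.3 depends on planarity, so the corresponding question in three dimensions remains open.
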